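\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Mixture of experts models for multilevel data:\\ a short proof of the denseness theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel data call for regression models in which observations share unobserved factors. Fung and Tseung showed that mixed mixture of experts (MMoE) models, whose gates receive one scalar random effect per level, are dense among all continuous mixed effects models. We give a shorter proof. Each factor is first written exactly as a function of its scalar random effect, and this function is continuous on a set of probability one. The random effects then act as extra covariates, and a single Gaussian kernel average, which is itself an MMoE, converges to the target. The argument uses no tightness and no partition of the factor or covariate spaces. It gives one approximating sequence for all designs and all compact sets of covariates, and the factor spaces need not be complete. An induction over the levels extends it to nested models with dependent factors.
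\end{abstract}

\section{Introduction}

The mixture of experts (MoE) model of \citet{jacobs} describes a response $\bm y\in\R^K$ by a finite mixture whose weights depend on an input $\bm z\in\R^d$. In the reduced form studied by \citet{fung2019}, its conditional distribution function is
\begin{equation}\label{eq:moe}
F(\bm y|\bm z)=\sum_{j=1}^{g}\frac{\exp\{\gamma_{j0}+\bm\gamma_j^T\bm z\}}{\sum_{k=1}^{g}\exp\{\gamma_{k0}+\bm\gamma_k^T\bm z\}}\,F_0(\bm y;\bm\psi_j).
\end{equation}
The weights are called gates. The distribution functions $F_0(\cdot;\bm\psi_j)$, taken from a fixed family, are called experts.

One line of approximation theory for the MoE concerns mean functions, which \citet{nguyen2016} show to be dense among continuous functions on compact sets. A second concerns conditional densities, which \citet{norets} approximates in Kullback--Leibler divergence and \citet{nguyen2021} in Lebesgue norms. A third concerns weak convergence and begins with \citet{fung2019}. Related results are those of \citet{kratsios}, who approximates conditional laws in Wasserstein distance with deep gates, and of \citet{okazaki}, who approximate continuous gates by sums of softmax gates.

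These results do not address the dependence among observations in multilevel data. For such data, \citet{ft2022,ft2025} introduce the mixed MoE (MMoE), which has random effects in its gates; \citet{yue} place them in the experts instead. The main theorem of Fung and Tseung says that the MMoE is dense among continuous mixed effects models. Their proof partitions four spaces, namely those of the factors, the random effects, the covariates and the responses. It passes through four successive approximations, with five tuning parameters and seven tolerances, and it takes its gating lemmas from \citet{fung2019}. We know of no other approach to the theorem. Our numbering and comparisons refer to the arXiv version, \citet{ft2022}.

This paper derives the theorem from two short lemmas. Firstly, a factor in any separable metric space equals $T(w)$ almost surely, where $w$ has a prescribed continuous distribution and $T$ is continuous on some subset of $\R$. This step makes no error. Secondly, on an \emph{arbitrary} subset of $\R^d$, every continuous conditional distribution function is the limit of an explicit sequence of models \eqref{eq:moe}. This step has one index and one estimate. The theorem follows by taking $\bm z=(\bm x,\bm w)$ and applying dominated convergence. Beyond basic measure theory and weak convergence, we use only the probability integral transform and P\'olya's theorem.

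The ingredients have clear precedents. For complete spaces the first lemma is classical in substance (see \citealp{oxtoby}, and \citealp[Section 9.6]{bogachev}), and our proof uses the ternary coding of \citet{szpilrajn}. The weights in the second lemma are those of \citet{nadaraya} and \citet{watson}. Their use as softmax gates, and the absorption of inner mixing weights into the intercepts, appear in \citet{norets} and \citet{nguyen2021}. From \citet{ft2022} we keep the comparison of products one factor at a time, and the idea of matching random effects with factors, which they do cell by cell. The contribution here is to make that matching exact and continuous, so that one kernel estimate does all the approximation.

Sections \ref{sec:gen} and \ref{sec:moe} describe the two model classes, and Section \ref{sec:dense} states the theorem. Section \ref{sec:nested} treats hierarchical data, Section \ref{sec:example} gives two examples, and Section \ref{sec:disc} concludes. The proofs are in the appendices.

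\section{Mixed effects models for multilevel data}\label{sec:gen}

Fix the number of levels $L$ and an arbitrary nonempty covariate space $\mathcal X\subseteq\R^P$. A \emph{design} consists of a sample size $N$, numbers of units $S_1,\ldots,S_L$, and maps $c_l:\{1,\ldots,N\}\to\{1,\ldots,S_l\}$ that assign observations to units. Unit $s$ of level $l$ carries a factor $\theta_l^{(s)}$, which is a random element of a metric space $\Theta_l$ with Borel distribution $G_l$. The factors of observation $i$ are $\bm\theta_i=(\theta_1^{(c_1(i))},\ldots,\theta_L^{(c_L(i))})$.

\begin{assumption}\label{as:indep}
The factors of all units at all levels are independent.
\end{assumption}

Given the factors, the responses are independent, and the $i$th has distribution function $H(\cdot|\bm x_i,\bm\theta_i)$ on $\R^K$. Their joint distribution function is therefore
\begin{equation}\label{eq:target}
\tilde H(\bm y|\bm x)=\E\prod_{i=1}^{N}H(\bm y_i|\bm x_i,\bm\theta_i).
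\end{equation}
A mixed effects model is a choice of $H$ and of $(\Theta_l,G_l)_{l\le L}$. It determines \eqref{eq:target} for every design.

\section{Mixture of experts models with random effects}\label{sec:moe}

Fix an expert family $F_0$ and distribution functions $\Phi_1,\ldots,\Phi_L$ on $\R$. In an MMoE, the units carry independent real random effects $w_l^{(s)}\sim\Phi_l$, and observation $i$ receives $\bm w_i=(w_1^{(c_1(i))},\ldots,w_L^{(c_L(i))})$. The joint distribution function is
\begin{equation}\label{eq:mmoe}
\tilde F(\bm y|\bm x)=\E\prod_{i=1}^{N}F(\bm y_i|\bm x_i,\bm w_i),
\end{equation}
where $F$ is a model \eqref{eq:moe} with input $\bm z=(\bm x_i,\bm w_i)\in\R^{P+L}$. Its $j$th logit thus has the form $\alpha_{j0}+\bm\alpha_j^T\bm x_i+\bm\beta_j^T\bm w_i$. The number $g$, the gating coefficients and the expert parameters are free.

\section{Denseness theory}\label{sec:dense}

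We use the notions of convergence and denseness of \citet[Definitions 2 and 3]{ft2022}.

\begin{definition}\label{def:conv}
Models with joint distribution functions $\tilde F_n$ converge weakly and compactly to $\tilde H$ if, for every design and every compact $\bar{\mathcal X}\subseteq\mathcal X$, we have $\tilde F_n(\bm y|\bm x)\to\tilde H(\bm y|\bm x)$ uniformly in $\bm y\in\R^{NK}$ and $\bm x\in\bar{\mathcal X}^N$.
\end{definition}

\begin{definition}\label{def:dense}
One class of models is compactly dense in another if every member of the second is the limit, in this sense, of a sequence from the first.
\end{definition}

The sequence may depend neither on the design nor on $\bar{\mathcal X}$. The target class $\mathcal M_L^{\mathrm{gen}}(\mathcal X)$ consists of the models of Section \ref{sec:gen} that meet the next two conditions.

\begin{assumption}\label{as:sep}
The metric spaces $\Theta_l$ are separable.
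\end{assumption}

\begin{assumption}\label{as:cont}
The function $H$ is continuous on $\R^K\times\mathcal X\times\Theta_1\times\cdots\times\Theta_L$.
\end{assumption}

Write $\mathcal M_L^{\mathrm{MMoE}}(\mathcal X;F_0,\Phi)$ for the class of Section \ref{sec:moe}. Its fixed ingredients must meet two further conditions.

\begin{assumption}\label{as:expert}
Every point mass on $\R^K$ is a weak limit of experts $F_0(\cdot;\bm\psi)$.
\end{assumption}

\begin{assumption}\label{as:phi}
The functions $\Phi_1,\ldots,\Phi_L$ are continuous.
\end{assumption}

These are the assumptions of \citet{ft2022}, except that they also require each $\Theta_l$ to be complete. The following statement therefore contains their Theorem 1. It is proved in Appendix \ref{app:A}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:indep} to \ref{as:phi}, the class $\mathcal M_L^{\mathrm{MMoE}}(\mathcal X;F_0,\Phi)$ is compactly dense in $\mathcal M_L^{\mathrm{gen}}(\mathcal X)$. More precisely, each target admits a sequence of MMoE models with the following property. For every compact $\bar{\mathcal X}\subseteq\mathcal X$ there are numbers $\epsilon_n(\bar{\mathcal X})\to0$ such that, for every design,
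\begin{equation}\label{eq:bound}
\sup_{\bm y\in\R^{NK},\ \bm x\in\bar{\mathcal X}^N}\big|\tilde F_n(\bm y|\bm x)-\tilde H(\bm y|\bm x)\big|\le N\epsilon_n(\bar{\mathcal X}).
\end{equation}
\end{theorem}

\begin{remark}
Continuity in the response serves only to turn weak convergence into uniform convergence of distribution functions. Among distributions on $\mathbb N^K$ this is automatic. The same proof thus covers count data, provided that the target and the experts are supported on $\mathbb N^K$, that $H$ is continuous in the covariates and factors, and that Assumption \ref{as:expert} holds for the point masses on $\mathbb N^K$.
\end{remark}

\section{Nested models for hierarchical data}\label{sec:nested}

\subsection{The two nested model classes}

In a hierarchical design the units form a finite tree. A unit of level $l$ has a label $\bm i_l=(i_1,\ldots,i_l)$, and its ancestors are $\bm i_1,\ldots,\bm i_{l-1}$. An observation $\bm i$ in the unit $\bm i_L$ has factors $\bm\theta_{\bm i}=(\theta_{\bm i_1},\ldots,\theta_{\bm i_L})$. The target is still given by \eqref{eq:target}, but Assumption \ref{as:indep} is relaxed as follows.

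\begin{assumption}\label{as:nested}
The factors of level $1$ are independent with distribution $G_1$. For $l\ge2$, given all factors of levels $1,\ldots,l-1$, those of level $l$ are independent, and $\theta_{\bm i_l}\sim G_l(\cdot|\theta_{\bm i_1},\ldots,\theta_{\bm i_{l-1}})$ for a Borel probability kernel $G_l$.
\end{assumption}

The kernels need not be continuous. The nested MMoE is the model \eqref{eq:mmoe} on such a design, so its random effects $w_{\bm i_l}\sim\Phi_l$ remain independent.

\subsection{Denseness theory for the nested MMoE}

The next result contains Theorem 2 of \citet{ft2022}. It is proved in Appendix \ref{app:B}.

\begin{theorem}\label{thm:nested}
Under Assumptions \ref{as:sep} to \ref{as:nested}, the conclusions of Theorem \ref{thm:main} hold for the nested classes, with designs ranging over all hierarchical designs.
\end{theorem}

\begin{remark}
The sketch in Appendix B of \citet{ft2022} multiplies probabilities conditioned on the \emph{cells} that contain the ancestors. This factorization is not exact in general. If two siblings both equal $1\{\theta_{\bm i_1}\in A\}$, and $A$ has conditional probability $p\in(0,1)$ in the cell of their parent, then both equal $1$ with conditional probability $p$, not $p^2$. Our proof conditions on the values of the ancestors, so the issue does not arise.
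\end{remark}

\section{Illustration}\label{sec:example}

Take $L=1$, no covariates, and $\Phi_1$ standard normal. In the numerical example of \citet{ft2022}, $\theta$ is uniform on $[-2,2]$ and $y|\theta\sim\mathrm{Normal}(\theta,1)$. Here one can take $T(w)=4\Phi_1(w)-2$. Let $a_1,a_2,\ldots$ be dense in $\R$. With Gaussian experts, the $n$th model in our construction can be taken to have $n$ classes, with logits $-na_j^2+2na_jw$ and experts $\mathrm{Normal}(T(a_j),1)$. Since $T(0.67)\approx1$, the map $T$ gives the correspondence that those authors observe in the limit of fine partitions.

Now let $\theta$ be a fair coin with values in $\{0,1\}$. Every continuous map $\R\to\{0,1\}$ is constant, but $T(w)=1\{w>0\}$ is continuous on $\R\setminus\{0\}$ and has the right distribution. So a null set must be removed in general, and this is why Lemma \ref{lem:kernel} is stated for arbitrary input sets.

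\section{Discussions}\label{sec:disc}

A continuous mixed effects model is a continuous regression model in $(\bm x,\bm w)$, once a null set of values of $\bm w$ is discarded. The multilevel structure then enters only through the factor $N$ in \eqref{eq:bound}. Because the kernel centres are taken inside the input set, the target is never extended beyond $\mathcal X$, and $\mathcal X$ is never exhausted by compact sets.

The limitations of the original theorem remain. We obtain no rate in the number of experts, and no convergence of moments or densities. A rate would need quantitative assumptions on $H$, on the factor distributions and on the expert family.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

Write $\|\cdot\|$ for the supremum norm of functions on $\R^K$ and $|\cdot|$ for the Euclidean norm. Subsets carry the relative topology. ``Almost surely'' means outside an event of probability zero, so the sets $\mathcal W$ below need not be measurable. We use two textbook facts.

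\begin{itemize}
\item \emph{Probability integral transform.} Let $R$ be a continuous distribution function on $\R$, and put $R^{-1}(u)=\inf\{t:R(t)\ge u\}$ for $0<u<1$. Then $R(R^{-1}(u))=u$, and $R^{-1}$ carries the uniform distribution to $R$. If $\xi\sim R$, then $R(\xi)$ is uniform and $R^{-1}(R(\xi))=\xi$ almost surely.
\item \emph{P\'olya's theorem} \citep[Lemma 2.11]{vdv}. If distribution functions $h_n$ on $\R^K$ converge weakly to a continuous distribution function $h$, then $\|h_n-h\|\to0$.
\end{itemize}

\subsection{Step 1: Writing a factor as a continuous function of a random effect}

\begin{lemma}\label{lem:code}
Let $G$ be a Borel distribution on a separable metric space $E$, and let $\Phi$ be a continuous distribution function on $\R$. There are a Borel map $\kappa:E\times[0,1]\to\R$, a set $\mathcal W\subseteq\R$ and a continuous map $T:\mathcal W\to E$ with the following property. If $\theta\sim G$ and $v$ is an independent uniform variable, then $w=\kappa(\theta,v)$ has distribution $\Phi$, and almost surely $w\in\mathcal W$ and $T(w)=\theta$.
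\end{lemma}

\begin{proof}
Let $B_1,B_2,\ldots$ be a base of open sets of $E\times[0,1]$, and define the Borel function
\[
e(t)=\sum_{k\ge1}3^{-k}\,1\{t\in B_k\},\qquad t\in E\times[0,1].
\]
If $t\in B_k$ and $t'\notin B_k$, the two series first differ at some index $m\le k$, so
\[
|e(t)-e(t')|\ge3^{-m}-\sum_{j>m}3^{-j}\ge3^{-k}/2 .
\]
Since the $B_k$ form a base, $e$ is injective and its inverse is continuous on the range of $e$. Let $D$ be the first coordinate of this inverse.

The variable $\xi=e(\theta,v)$ has a continuous distribution function $R$, because $e$ is injective and $v$ has no atoms. Put
\[
w=\kappa(\theta,v)=\Phi^{-1}(R(\xi)),\qquad T=D\circ R^{-1}\circ\Phi,
\]
with $w=0$ on the null event $R(\xi)\in\{0,1\}$. Let $\mathcal W$ be the set of $r\in\R$ such that $\Phi(r)\in(0,1)$ is a continuity point of $R^{-1}$ and $R^{-1}(\Phi(r))$ lies in the range of $e$. Then $T$ is defined and continuous on $\mathcal W$.

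As $R(\xi)$ is uniform, $w\sim\Phi$. Almost surely, $\Phi(w)=R(\xi)$ avoids the countably many discontinuities of the monotone function $R^{-1}$, and $R^{-1}(\Phi(w))=\xi$. On this event $w\in\mathcal W$ and $T(w)=D(\xi)=\theta$.
\end{proof}

\subsection{Step 2: Approximating a regression model by a kernel average}

\begin{lemma}\label{lem:kernel}
Let $\mathcal Z\subseteq\R^d$ be any nonempty set. For $\bm z\in\mathcal Z$, let $h_{\bm z}$ be a continuous distribution function on $\R^K$, and suppose that $\bm z\mapsto h_{\bm z}(\bm y)$ is continuous for every $\bm y$. Under Assumption \ref{as:expert}, there is a sequence of models $F_n$ of the form \eqref{eq:moe} such that
\[
\sup_{\bm z\in C}\|F_n(\cdot|\bm z)-h_{\bm z}\|\to0\qquad\text{for every compact }C\subseteq\mathcal Z.
\]
\end{lemma}

\begin{proof}
Finitely supported distributions are weakly dense, as one sees by rounding and truncating a random vector. By Assumption \ref{as:expert}, each of them is a weak limit of finite mixtures of experts. Weak convergence is metrizable, so each $h_{\bm z}$ is a weak limit of such mixtures, and by P\'olya's theorem it is a uniform limit.

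Take a sequence $\bm a_1,\bm a_2,\ldots\in\mathcal Z$ that is dense in $\mathcal Z$, with repetitions allowed. For $j\le n$, choose a finite mixture $M_{nj}=\sum_m\lambda_{njm}F_0(\cdot;\bm\psi_{njm})$ with positive weights and $\|M_{nj}-h_{\bm a_j}\|\le1/n$. For all $\bm z\in\R^d$ define
\begin{equation}\label{eq:kernel}
F_n(\cdot|\bm z)=\sum_{j=1}^{n}p_{nj}(\bm z)M_{nj},\qquad
p_{nj}(\bm z)=\frac{\exp\{-n|\bm z-\bm a_j|^2\}}{\sum_{k=1}^{n}\exp\{-n|\bm z-\bm a_k|^2\}}.
\end{equation}
The weights $\lambda_{njm}p_{nj}(\bm z)$ of the experts sum to one over $(j,m)$. After the common factor $\exp\{-n|\bm z|^2\}$ is cancelled, they are proportional to $\exp\{\log\lambda_{njm}-n|\bm a_j|^2+2n\bm a_j^T\bm z\}$. So $F_n$ has the form \eqref{eq:moe}.

Fix a compact $C\subseteq\mathcal Z$ and $\epsilon>0$. By P\'olya's theorem, $\bm z\mapsto h_{\bm z}$ is continuous for the norm $\|\cdot\|$. Hence there is $\delta>0$ such that
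\[
\|h_{\bm a}-h_{\bm z}\|\le\epsilon\qquad\text{whenever }\bm z\in C,\ \bm a\in\mathcal Z,\ |\bm a-\bm z|\le2\delta .
\]
Otherwise a sequence of violating pairs would have a subsequence in which both points tend to the same point of $C$, contradicting continuity there.

For large $n$, the open balls of radius $\delta$ about $\bm a_1,\ldots,\bm a_n$ cover $C$. For $\bm z\in C$ the denominator in \eqref{eq:kernel} is then at least $\exp\{-n\delta^2\}$, so each $j$ with $|\bm z-\bm a_j|>2\delta$ has $p_{nj}(\bm z)\le\exp\{-3n\delta^2\}$. Therefore
\[
\|F_n(\cdot|\bm z)-h_{\bm z}\|\le\frac1n+\sum_{j=1}^{n}p_{nj}(\bm z)\|h_{\bm a_j}-h_{\bm z}\|\le\frac1n+\epsilon+n\exp\{-3n\delta^2\}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Step 3: Integrating out the random effects}\label{sec:step3}

Apply Lemma \ref{lem:code} to each pair $(G_l,\Phi_l)$ to obtain $\kappa_l$, $\mathcal W_l$ and $T_l$. Put $\mathcal W=\mathcal W_1\times\cdots\times\mathcal W_L$ and $T(\bm w)=(T_1(w_1),\ldots,T_L(w_L))$. Given any design, attach uniform variables $v_l^{(s)}$ to the units, independent of each other and of the factors, and set $w_l^{(s)}=\kappa_l(\theta_l^{(s)},v_l^{(s)})$. By Assumption \ref{as:indep}, the $w_l^{(s)}$ are independent with distributions $\Phi_l$, so they can serve as the random effects in \eqref{eq:mmoe}. Almost surely,
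\begin{equation}\label{eq:couple}
\bm w_i\in\mathcal W\quad\text{and}\quad\bm\theta_i=T(\bm w_i)\qquad\text{for every observation }i.
\end{equation}

By Assumption \ref{as:cont}, Lemma \ref{lem:kernel} applies to $\mathcal Z=\mathcal X\times\mathcal W$ and $h_{(\bm x',\bm w')}=H(\cdot|\bm x',T(\bm w'))$. It gives MMoE models $F_n$ that do not depend on the design. For a nonempty compact $\bar{\mathcal X}\subseteq\mathcal X$, let
\[
\Delta_{ni}=\sup_{\bm x'\in\bar{\mathcal X}}\|F_n(\cdot|\bm x',\bm w_i)-H(\cdot|\bm x',\bm\theta_i)\|\in[0,1].
\]
This is a random variable: by right continuity in the response and continuity in $\bm x'$, both suprema can be taken over fixed countable dense sets. Its distribution depends neither on $i$ nor on the design, since that of $(\bm\theta_i,\bm w_i)$ does not.

By \eqref{eq:couple} and Lemma \ref{lem:kernel} with $C=\bar{\mathcal X}\times\{\bm w_i\}$, we have $\Delta_{ni}\to0$ almost surely. Dominated convergence gives $\epsilon_n(\bar{\mathcal X}):=\E\Delta_{ni}\to0$. Finally, all factors in the products \eqref{eq:target} and \eqref{eq:mmoe} lie in $[0,1]$. Replacing them one at a time gives
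\[
\big|\tilde F_n(\bm y|\bm x)-\tilde H(\bm y|\bm x)\big|\le\sum_{i=1}^{N}\E\Delta_{ni}=N\epsilon_n(\bar{\mathcal X})
\]
for all $\bm y\in\R^{NK}$ and $\bm x\in\bar{\mathcal X}^N$. This proves Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:nested}}\label{app:B}

Only the construction leading to \eqref{eq:couple} has to change. We use conditional quantiles, as in \citet{rosenblatt}. To obtain continuity, we treat the conditional quantile function as a factor of the level above. Passing conditional laws upward in this way is familiar from adapted transport; see \citet{bps}.

Attach uniform variables $v_{\bm i_l}$ to the units, independent of each other and of the factors.

\begin{lemma}\label{lem:tree}
Let Assumptions \ref{as:sep}, \ref{as:phi} and \ref{as:nested} hold, and let $f$ be a Borel map from $\Theta_1\times\cdots\times\Theta_L$ to a separable metric space $E$. There are Borel maps $\kappa_1,\ldots,\kappa_L$, a set $\mathcal W\subseteq\R^L$ and a continuous map $T:\mathcal W\to E$, none depending on the design, with the following properties. The variables
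\[
w_{\bm i_l}=\kappa_l(\theta_{\bm i_1},\ldots,\theta_{\bm i_l},v_{\bm i_l})
\]
are independent, and $w_{\bm i_l}\sim\Phi_l$. Almost surely, for every unit $\bm i_L$, the vector $(w_{\bm i_1},\ldots,w_{\bm i_L})$ lies in $\mathcal W$ and $T$ maps it to $f(\theta_{\bm i_1},\ldots,\theta_{\bm i_L})$.
\end{lemma}

\begin{proof}
We use induction on $L$, for all $E$ and $f$ at once. For $L=1$, apply Lemma \ref{lem:code} to the distribution of $f(\theta_{\bm i_1})$.

Let $L\ge2$, and take the maps $e$ and $D$ for $E$ from the proof of Lemma \ref{lem:code}. For $\eta\in\Theta_1\times\cdots\times\Theta_{L-1}$, let $R_\eta$ be the distribution function of $\xi=e(f(\eta,\theta),v)$, where $\theta\sim G_L(\cdot|\eta)$ and $v$ is an independent uniform variable. The function $R_\eta(t)$ is continuous in $t$ and Borel in $\eta$, so it is jointly Borel. So is $R_\eta^{-1}(u)$, because $R_\eta^{-1}(u)\le t$ if and only if $u\le R_\eta(t)$. Put $\kappa_L(\eta,\theta,v)=\Phi_L^{-1}(R_\eta(\xi))$, with value $0$ when $R_\eta(\xi)\in\{0,1\}$.

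Condition on all factors and uniform variables of levels $1,\ldots,L-1$. The proof of Lemma \ref{lem:code} then applies at each unit $\bm i_L$, with $\eta=(\theta_{\bm i_1},\ldots,\theta_{\bm i_{L-1}})$. The $w_{\bm i_L}$ are conditionally independent with distribution $\Phi_L$, so they are independent of each other and of the upper levels. Almost surely, $u=\Phi_L(w_{\bm i_L})\in(0,1)$ is a continuity point of $R_\eta^{-1}$ and $R_\eta^{-1}(u)=\xi$, so that
\begin{equation}\label{eq:decode}
f(\eta,\theta_{\bm i_L})=D\big(R_\eta^{-1}(u)\big).
\end{equation}

Let $E'$ be the set of nondecreasing left-continuous functions $q:(0,1)\to\R$. Identifying $q$ with its values at the rationals makes $E'$ a subspace of $\R^{\mathbb Q\cap(0,1)}$, hence a separable metric space. The map $f'(\eta)=R_\eta^{-1}$ is Borel into $E'$. Evaluation $(q,u)\mapsto q(u)$ is continuous at every pair for which $q$ is continuous at $u$. Indeed, if $(q_n,u_n)\to(q,u)$ and $r<u<r'$ with $r,r'\in\mathbb Q\cap(0,1)$, monotonicity gives
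\[
q(r)\le\liminf_n q_n(u_n)\le\limsup_n q_n(u_n)\le q(r').
\]

The induction hypothesis for $f'$ supplies $\kappa_1,\ldots,\kappa_{L-1}$ and a continuous map $T':\mathcal W'\to E'$. For $\bm w'\in\mathcal W'$ and $w\in\R$, write $q=T'(\bm w')$ and $u=\Phi_L(w)$. Let $\mathcal W$ consist of the pairs $(\bm w',w)$ such that $u\in(0,1)$ is a continuity point of $q$ and $q(u)$ lies in the range of $e$. Then $T(\bm w',w)=D(q(u))$ is continuous on $\mathcal W$. Almost surely $T'(w_{\bm i_1},\ldots,w_{\bm i_{L-1}})=R_\eta^{-1}$, so $(w_{\bm i_1},\ldots,w_{\bm i_L})\in\mathcal W$, and \eqref{eq:decode} is the required identity. The random effects of the upper levels are mutually independent and are functions of the variables on which we conditioned. All the random effects are therefore independent.
\end{proof}

Take $f$ to be the identity map of $\Theta_1\times\cdots\times\Theta_L$. Lemma \ref{lem:tree} gives independent random effects with distributions $\Phi_l$ that satisfy \eqref{eq:couple}. The distribution of $(\bm\theta_{\bm i},\bm w_{\bm i})$ again depends neither on the observation nor on the design. The argument after \eqref{eq:couple} in Appendix \ref{sec:step3} uses nothing else about the factors, and so it proves Theorem \ref{thm:nested}. \qed

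\end{document}
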